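# Ordinal Scales and Greedy Solutions: A Short Proof of a Corrected Form of Pekeč's Theorem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A 1995 report of Pekeč states that, for regular, controllable and **w**-unbounded penalty functions, a solution that stays optimal under every increasing transformation of the weights is a greedy solution. Read literally, this is false, as two small examples show. We give a short proof of a corrected statement with two further conditions. The penalty must be unbounded in each weight uniformly in the other weights, and no two variables of equal weight may both take three or more distances from their desirable values. Neither condition can be dropped. The first follows from the original hypotheses for separable penalties. The second is automatic for distinct weights and for 0-1 variables. It is unnecessary if optimality must survive the breaking of ties, as the original proof assumes.

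**Keywords**: Ordinal Scales, Meaningfulness, Greedy Algorithms

# 1 Introduction

Suppose that only the ranking of the edge costs of a graph is known. This is enough to find a cheapest spanning tree, but usually not enough to find a cheapest Hamiltonian cycle. The spanning tree is found greedily, and one may ask whether a greedy choice is behind every optimum that a ranking determines.

Measurement theory [4] makes the question precise. Weights are measured on an **ordinal scale** if any strictly increasing transformation of them represents the data equally well. A conclusion is **meaningful** if no such transformation changes it. Meaningfulness of optimality was studied by Roberts [5], and for scheduling by Mahadev, Pekeč and Roberts [2]. Theorem 2 of Pekeč's report [3] asserts that every meaningful optimal solution is greedy, for a large class of nonlinear penalties and any feasible set.

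We do not prove that assertion literally, because it has counterexamples. They correspond to two tacit steps in its proof. The proof raises one weight until its variable dominates, and then raises the heavier weights as though this had no effect. It also separates equal weights, which no transformation of the scale can do. We add a uniformity assumption for the first step and determine exactly which ties are harmless for the second.

The resulting proof is short. It compares the optimum with one feasible competitor, near the weight vector that equals $t$ on the heavy variables and $0$ on the others, and lets $t\to\infty$. It needs no auxiliary greedy solution, no extremal choice over all orderings, no separate case for the last variable, and no successive adjustment of the $n$ weights.

The ideas of spreading the weights apart and of changing one coordinate at a time are Pekeč's. Two-valued weights are a familiar tool for linear objectives; see [1, Section 3.2] and the references there. The transformation used below is essentially that of Schäfer et al. [6, Lemma 3.1], who treat linear 0-1 problems. Our contribution is its use for nonlinear penalties, the treatment of ties, and the counterexamples. No outside result is used in the proofs. All comments on [3] concern the report; we have not consulted its journal version.

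Section 2 sets up the problem. Section 3 contains the theorem, its consequences and the counterexamples.

# 2 Formulation of the Problem

Let $X=X_1\times\dots\times X_n$, where each $X_k$ is a metric space with metric $d_k$ and a **desirable value** $a_k\in X_k$. Put $\delta_k(\mathbf x)=d_k(x_k,a_k)$. Variable $k$ is **many-valued** if $\delta_k$ takes at least three values on $X$. We write $\mathbf x=_k\mathbf y$ if $x_j=y_j$ for all $j\ne k$. Inequalities between vectors, including strict ones, are meant in every coordinate, and $\mathbf R_+=[0,\infty)$.

Given a penalty $P:X\times\mathbf R^n_+\to\mathbf R$, a feasible set $F\subset X$ and weights $\mathbf w\in\mathbf R_+^n$, the problem is

$$\min_{\mathbf x\in F}P(\mathbf x;\mathbf w).\tag{1}$$

A point $\mathbf z\in F$ is a **meaningful optimal solution** if it minimizes $P(\,\cdot\,;f(\mathbf w))$ over $F$ for every strictly increasing $f:\mathbf R_+\to\mathbf R_+$, applied coordinatewise.

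We call $P$ **monotone** if, for all points, weight vectors and indices,

$$\mathbf x=_k\mathbf y,\ \ \delta_k(\mathbf x)\le\delta_k(\mathbf y)\quad\Longrightarrow\quad P(\mathbf x;\mathbf v)\le P(\mathbf y;\mathbf v),\tag{2}$$

$$\mathbf u\le\mathbf v\quad\Longrightarrow\quad P(\mathbf x;\mathbf u)\le P(\mathbf x;\mathbf v).\tag{3}$$

The **regular** penalties of [3] are the monotone ones for which the two inequalities in (2) are equivalent whenever $\mathbf x=_k\mathbf y$. We need only monotonicity.

# 3 Optimization

**Greedy Algorithm:**

1. Number the variables so that $w_1\ge\dots\ge w_n$, breaking ties in any way.
2. For $i=1,\dots,n$ in turn, pick a point $\mathbf y$ minimizing $\delta_i$ on $\{\mathbf y\in F: y_j=x_j\text{ for all }j<i\}$, and set $x_i=y_i$.

A **greedy solution** is the output $\mathbf x$ of some run of this algorithm.

**Proposition 1** *Fix a numbering allowed in Step 1. If $\mathbf z\in F$ cannot be output with this numbering, then there are $i$ and $\mathbf y\in F$ with $y_j=z_j$ for all $j<i$ and $\delta_i(\mathbf y)<\delta_i(\mathbf z)$.*

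**Proof:** Otherwise $\mathbf z$ itself may be picked in every round of Step 2. ∎

As in [3], $P$ is **controllable** if for every pair $\mathbf x=_k\mathbf y$ there is a constant $M$ such that, for each fixed value of the other weights,

$$\lim_{v_k\downarrow0}|P(\mathbf x;\mathbf v)-P(\mathbf y;\mathbf v)|\le M.\tag{4}$$

No uniformity is required of this limit.

We call $P$ **w-unbounded** if, whenever $\mathbf x=_k\mathbf y$ and $\delta_k(\mathbf x)<\delta_k(\mathbf y)$,

$$P(\mathbf y;\mathbf v)-P(\mathbf x;\mathbf v)\to\infty\quad\text{as }v_k\to\infty\tag{5}$$

for each fixed value of the other weights. The report asks for this in absolute value for all distinct $\mathbf x=_k\mathbf y$, which implies (5) for monotone $P$. We call $P$ **uniformly w-unbounded** if, for each such pair, (5) holds uniformly in the other weights.

**Theorem 2** *Let $P$ be monotone, controllable and uniformly **w**-unbounded, and let $\mathbf z$ be a meaningful optimal solution of (1).*

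*(a) If $\mathbf y\in F$ and $\delta_i(\mathbf y)<\delta_i(\mathbf z)$, then $\delta_j(\mathbf y)>\delta_j(\mathbf z)$ for some $j$ with $w_j\ge w_i$.*

*(b) If no two many-valued variables have the same weight, then $\mathbf z$ is a greedy solution.*

**Proof:** (a) Let $H=\{j:w_j\ge w_i\}$, with incidence vector $\mathbf 1_H$. Suppose that $\delta_j(\mathbf y)\le\delta_j(\mathbf z)$ for all $j\in H$. For $t>0$ put

$$Q_t(\mathbf x)=\inf\{P(\mathbf x;\mathbf v):\mathbf v>t\mathbf 1_H\}.$$

This is finite, since it is at least $P(\mathbf x;\mathbf 0)$.

Given $\mathbf v>t\mathbf 1_H$, let $f(s)=\epsilon(1+s)$ for $s<w_i$ and $f(s)=t+\epsilon(1+s)$ for $s\ge w_i$. For small $\epsilon>0$ we have $t\mathbf 1_H<f(\mathbf w)\le\mathbf v$. Since $f$ is strictly increasing, meaningful optimality and (3) give

$$Q_t(\mathbf z)\le P(\mathbf z;f(\mathbf w))\le P(\mathbf y;f(\mathbf w))\le P(\mathbf y;\mathbf v).$$

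Hence $Q_t(\mathbf z)\le Q_t(\mathbf y)$ for every $t$.

Now turn $\mathbf z$ into $\mathbf y$ one coordinate at a time, through points of $X$ that need not be feasible. Say that the step in coordinate $k$ leads from $\mathbf x$ to $\mathbf x'$.

- If $k\in H$, then $Q_t(\mathbf x')\le Q_t(\mathbf x)$ by (2).
- If $k=i$, then moreover $Q_t(\mathbf x')-Q_t(\mathbf x)\to-\infty$ as $t\to\infty$, because (5) is uniform and $v_i>t$ throughout the infimum.
- If $k\notin H$, take any $\mathbf v>t\mathbf 1_H$ and lower $v_k$ to a small enough positive value. The resulting $\mathbf u$ still exceeds $t\mathbf 1_H$, so (4) and (3) give
$$Q_t(\mathbf x')\le P(\mathbf x';\mathbf u)\le P(\mathbf x;\mathbf u)+M+1\le P(\mathbf x;\mathbf v)+M+1.$$
Thus $Q_t(\mathbf x')\le Q_t(\mathbf x)+M+1$, where $M$ does not depend on $t$.

Adding the $n$ steps gives $Q_t(\mathbf y)-Q_t(\mathbf z)\to-\infty$, a contradiction.

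(b) For distinct weights this is immediate from (a) and Proposition 1. In general, order each group of equal weights as follows. List first the variables with $\delta_j(\mathbf z)=0$, and then the rest, beginning with the many-valued one if it is among them.

If $\mathbf z$ is not greedy, take $i$ and $\mathbf y$ from Proposition 1. By (a), $\delta_j(\mathbf y)>\delta_j(\mathbf z)$ for some $j$ with $w_j\ge w_i$. Necessarily $j>i$, so $w_j=w_i$. Since $\delta_i(\mathbf z)>0$, our ordering ensures that $\delta_j(\mathbf z)>0$ and that $j$ is not many-valued. But $\delta_j$ takes the three values $0<\delta_j(\mathbf z)<\delta_j(\mathbf y)$, a contradiction. ∎

**Remark:** The infimum serves only to accommodate the non-uniform limit in (4). Suppose instead that (4) is uniform, in the sense that for each pair the difference is at most $M$ whenever $0<v_k\le\eta$, for some $\eta>0$ independent of the other weights. Fix $\epsilon$ so small that $\epsilon(1+w_k)\le\eta$ for each step outside $H$, and define simply $Q_t(\mathbf x)=P(\mathbf x;f(\mathbf w))$. Then $Q_t(\mathbf z)\le Q_t(\mathbf y)$ and the three estimates hold directly. The weights outside $H$ now stay fixed, so (5) needs to be uniform only in the weights indexed by $H$. This covers the other natural repair of the argument in [3].

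For the usual penalties, the uniformity in Theorem 2 comes for free.

**Corollary 3** *Let $P$ be monotone, controllable and **w**-unbounded. Suppose that each difference in (5) is nondecreasing in every $v_j$ with $j\neq k$. If no two many-valued variables have the same weight, then every meaningful optimal solution is greedy.*

**Proof:** The difference in (5) is at least its value when all other weights are $0$, and that value tends to $\infty$. So (5) is uniform, and Theorem 2 applies. ∎

The condition on differences holds for every separable penalty $\sum_k p_k(x_k,v_k)$. It also holds for every finite sum $\sum_S c_S(\mathbf v)g_S(\mathbf x)$ with $c_S$ nondecreasing in the weights and $g_S$ nondecreasing in the distances. These two forms include the linear, nonlinear and scheduling penalties that illustrate the theorem in [3].

The proof in [3] takes $\mathbf z$ to be optimal for every weight vector with $v_1\ge\dots\ge v_n\ge0$, even when some $w_j$ are equal. Under that convention, ties need no restriction.

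**Corollary 4** *Let $P$ be as in Theorem 2, and let $w_1\ge\dots\ge w_n$, with arbitrary ties. If $\mathbf z\in F$ is optimal for every $\mathbf v$ with $v_1>\dots>v_n>0$, then $\mathbf z$ is a greedy solution for $\mathbf w$.*

**Proof:** The point $\mathbf z$ is a meaningful optimal solution for the weights $(n,n-1,\dots,1)$, so it is greedy for them. Any run of the algorithm for these weights is also a run for $\mathbf w$. ∎

We now show that neither added condition can be removed. The first example satisfies every hypothesis of the theorem in [3] and has distinct weights.

**Example (uniformity):** Let $X=\{0,1\}^3$, $\mathbf a=\mathbf 0$, and

$$P(\mathbf x;\mathbf v)=x_1+x_2+2x_3+\max_j v_jx_j.$$

Changing $x_k$ from $0$ to $1$ adds $c_k+\max(v_k-m,0)$, where $(c_1,c_2,c_3)=(1,1,2)$ and $m=\max_{j\ne k}v_jx_j$. This amount is positive, tends to $c_k$ as $v_k\downarrow0$, and tends to $\infty$ as $v_k\to\infty$. Also (3) holds. So $P$ is regular, controllable and **w**-unbounded in the sense of [3].

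Take $F=\{(1,1,0),(1,0,1)\}$ and $w_1>w_2>w_3$. For all $v_1\ge v_2\ge v_3$, the two points cost $v_1+2$ and $v_1+3$ respectively. Thus $(1,1,0)$ is a meaningful optimal solution, under either convention on ties. Yet the only greedy solution is $(1,0,1)$. However large the second weight becomes, the first weight hides it.

**Example (ties):** Let $X$ and $\mathbf w$ be arbitrary, except that two many-valued variables $p,q$ have $w_p=w_q$. For $j=p,q$ choose $b_j,c_j\in X_j$ with $0<d_j(b_j,a_j)<d_j(c_j,a_j)$. Choose strictly increasing functions $g_1,\dots,g_n$ on $\mathbf R_+$ with $g_j(0)=0$, such that for $j=p,q$ the function $g_j$ takes the values $1$ and $3$ at these two distances. Then

$$P(\mathbf x;\mathbf v)=\sum_j(1+v_j)\,g_j(\delta_j(\mathbf x))$$

is regular, controllable and uniformly **w**-unbounded.

Let $F$ consist of the three points with $(x_p,x_q)$ equal to $(a_p,c_q)$, $(b_p,b_q)$ or $(c_p,a_q)$, and with $x_j=a_j$ elsewhere. Under any transformation $f$, their costs are $3$, $2$ and $3$ times $1+f(w_p)$. So the middle point is a meaningful optimal solution. It is not greedy, because the algorithm gives its desirable value to whichever of $p,q$ comes first.

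The case $X=\{0,1,3\}^2$, $\mathbf a=\mathbf 0$, $g_j(s)=s$ satisfies every hypothesis of [3], so it is a second counterexample to the literal statement.

# 4 Closing Remarks

The restriction on ties is exact. For given $X$, $\mathbf a$ and $\mathbf w$, the conclusion of Theorem 2(b) holds for all $F$ and all monotone, controllable, uniformly **w**-unbounded $P$ if and only if no two many-valued variables share a weight. In particular, it holds for $\mathbf w^T\mathbf x$ on any $F\subset\{0,1\}^n$, with any ties among the nonnegative weights.

In other respects Theorem 2 asks less than [3]. It uses only one direction of regularity. It imposes (5) only on points at different distances from the desirable value, so it allows penalties built from $|x_k-a_k|$, which the literal hypotheses exclude when values on both sides of $a_k$ are equally far from it. It also does not assume that the minima in Step 2 are attained, since the proof shows that $\mathbf z$ attains them along a suitable run.

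Finally, [3] asks how to choose among several greedy solutions. Theorem 2(a) gives an answer when $P$ is as in that theorem and $w_1>\dots>w_n$. It shows that a meaningful optimal solution minimizes $(\delta_1,\dots,\delta_n)$ lexicographically over $F$. By (2), points with the same distances have the same penalty. So if a meaningful optimal solution exists, the meaningful optimal solutions are exactly these lexicographic minimizers.
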